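# Minimax Internal Regret for Smooth Departures in On-line Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor has a small internal regret with respect to a class of maps if applying one of them to all of his past portfolios would not have made him much richer. Stoltz and Lugosi (2005) bounded this regret for linear maps. We determine its minimax order for the class of $\beta$-Hölder maps and any number $N\ge3$ of stocks. In unrestricted markets, and for $\beta>1$, the order after $n$ periods is $n^{(N-2)/(N-2+\beta)}$. The usual conversion from external regret only gives $n^{(N-1)/(N-1+\beta)}$. One dimension disappears because the regret is created in a thin layer along the boundary of the simplex. For $\beta\ge2N$ the rate cannot be improved even by randomized strategies. Up to logarithmic factors, we also find the minimax rate for every $\beta>0$ and every bound on the range of the price relatives.

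## 1. Introduction

Since Cover (1991), sequential investment strategies have mostly been judged against a fixed class of competitors. Stoltz and Lugosi (2005) proposed to judge a strategy against modifications of itself. A client applies one map, called a *departure*, to every portfolio chosen by his broker, and measures how much richer this would have made him. With $N$ stocks and $n$ periods, they kept this *internal regret* below $N(N-1)\ln(n+1)+1$ for all linear departures and all markets. But the client need not reason linearly. He may object, for example, that a stock should have been bought whenever two others were held in similar amounts. Sublinear regret against continuous departures is achievable in concave games, see Stoltz and Lugosi (2007). This leaves the question of the best possible rate.

The standard tool is a conversion from external to internal regret, given in general form by Gordon, Greenwald, and Marks (2008); see also Hazan and Kale (2007). One treats the departures as experts, combines them, and plays a fixed point of the combination. In the analysis, the investor's own portfolio becomes arbitrary side information of dimension $N-1$. For departures of smoothness $\beta$ this gives a regret of order $n^{(N-1)/(N-1+\beta)}$. That is the true cost of such side information under the logarithmic loss, see Bilodeau, Foster, and Roy (2020).

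We show that internal regret is polynomially cheaper, and that its order is $n^{(N-2)/(N-2+\beta)}$. The logarithmic loss is most dangerous when some stock has a tiny weight. With exogenous side information, this may happen in every context. When the context is the portfolio itself, it happens only near a face of the simplex. Our strategy exploits this by treating each distance to the boundary at its own resolution. The difficulty in the lower bound is that the investor chooses his contexts. We construct markets that force him to tour an entire face.

Other infinite classes of departures have been studied by Rakhlin, Sridharan, and Tewari (2011) and, for linear losses, by Farina and Perdomo (2026). Fishelson et al. (2025) give randomized strategies with regret $\widetilde O(n^{d/(d+2)})$ against all maps of a $d$-dimensional set, for Lipschitz, smooth, and strongly convex losses. Luo, Senapati, and Sharan (2025) obtain $\widetilde O(n^{1/3})$ for the logarithmic loss with two outcomes. Recent lower bounds concern linear departures (Anagnostides et al., 2026) and binary smooth calibration (Ji and Gu, 2026). We know of no earlier matching bounds for smooth departures in portfolio selection.

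Section 2 contains the definitions and the minimax rates, and Section 3 presents the strategy. Section 4 constructs a random map whose approximate fixed points travel through the simplex. Section 5 proves the lower bounds, first for deterministic and then for randomized strategies.

## 2. Internal regret with respect to smooth departures

### 2.1. Definitions

Let $N\ge3$ and $d=N-1$. Let $\mathcal X$ be the probability simplex of $\mathbb R^N$, with vertices $\mathbf e_1,\dots,\mathbf e_N$, and write $\mathbf 1=(1,\dots,1)$. A market vector is a nonzero $\mathbf x\in\mathbb R_+^N$. It has *range* $\kappa\in[2,\infty)$ if $\max_ix_i\le\kappa\min_ix_i$. Range $\kappa=\infty$ means that there is no restriction.

An investment strategy chooses $\mathbf P_t\in\mathcal X$ as a function of $\mathbf x_1,\dots,\mathbf x_{t-1}$. Strategies are deterministic, except in Section 5.2. The internal regret with respect to a departure $\varphi:\mathcal X\to\mathcal X$ is

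$$R_n(\varphi)=\sum_{t=1}^n\ln\frac{\varphi(\mathbf P_t)\cdot\mathbf x_t}{\mathbf P_t\cdot\mathbf x_t}\,.$$

It is set to $+\infty$ if the investor is ruined.

We identify $\mathcal X$ with a subset of $\mathbb R^d$ by dropping the last coordinate. For $\beta>0$, let $r$ be the largest integer smaller than $\beta$. The norm $\|f\|_\beta$ is the largest of the supremum norms of the partial derivatives of order at most $r$ and of the $(\beta-r)$-Hölder constants of those of order $r$. For vector-valued maps we take the maximum over the components. If the derivatives of $f$ of each order $j$ are $O(K^j)$, where $K\ge1$, then $\|f\|_\beta=O(K^\beta)$.

Let $\Phi_\beta$ be the class of departures with $\|\varphi-\mathrm{id}\|_\beta\le1$. The *minimax internal regret* is

$$V_n(\beta,\kappa)=\inf_P\ \sup_{\mathbf x_1,\dots,\mathbf x_n}\ \sup_{\varphi\in\Phi_\beta}R_n(\varphi)\,,$$

where the market vectors have range $\kappa$. The radius of the class only affects the constants. Indeed, if $\|\varphi-\mathrm{id}\|_\beta\le L$ with $L\ge1$, then $\varphi'=\mathrm{id}+(\varphi-\mathrm{id})/L$ belongs to $\Phi_\beta$, and by concavity

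$$R_n(\varphi')\ge R_n(\varphi)/L\,.\tag{1}$$

Throughout, $c$ and $C$ are positive constants that depend only on $N$ and $\beta$ and may change from line to line. The horizon $n$ is assumed to exceed such a constant.

### 2.2. The minimax rates

Define

$$\rho_k(n,u)=(nu)^{\frac{k}{k+2\beta}}+n\Big(\frac un\Big)^{\beta/k},\qquad\kappa_n=\min\Big\{\kappa,\ n^{\frac{\beta}{d-1+\beta}}\Big\},$$

and

$$\rho=\rho_d(n,1)+\rho_{d-1}(n,\kappa_n)\,.$$

The first term of $\rho$ comes from the interior of the simplex and the second from its boundary.

**Theorem 1.** *For all $N\ge3$ and $\beta>1$,*

$$c\,n^{\frac{N-2}{N-2+\beta}}\le V_n(\beta,\infty)\le C\,n^{\frac{N-2}{N-2+\beta}}\,.$$

*More generally, for all $\beta>0$ and $\kappa\in[2,\infty]$,*

$$c\,\rho\le V_n(\beta,\kappa)\le C\rho\ln^2n\,.$$

When $\kappa=\infty$, the boundary term equals $2n^{(d-1)/(d-1+\beta)}$, and it dominates the interior term if $\beta\ge1$. Hence Theorem 1 follows from Theorems 2 and 3 below.

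*Remark. (The role of the range.)* The bound of Stoltz and Lugosi (2005) for linear departures does not involve $\kappa$. For smooth departures and $N\ge4$, the range can change the exponent. Take $\beta\ge d/2$ and ignore logarithms. For small $\kappa$ the regret is $n^{d/(d+2\beta)}$, the rate of on-line regression under the square loss (Rakhlin and Sridharan, 2014). From $\kappa=n^{2\beta/((d-1)(d+2\beta))}$ on, it grows as $(n\kappa)^{(d-1)/(d-1+2\beta)}$. It stops growing at $\kappa=n^{\beta/(d-1+\beta)}$.

## 3. An investment strategy with small internal regret

### 3.1. Buy-and-hold over bets

The generalized buy-and-hold strategy of Stoltz and Lugosi (2005) divides a fictitious capital among departures. We need to divide it among more general objects, which may sell short. The betting formulation below is that of Vovk, Takemura, and Shafer (2005). The correction at the boundary is in the spirit of Cutkosky and Orabona (2018).

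Let $\mathcal Z(\mathbf p)$ be the set of $\mathbf z\in\mathbb R_+^N$ with $\mathbf p\cdot\mathbf z=1$ and $\max_iz_i\le\kappa$. A *bet* is a continuous map $\mathbf f:\mathcal X\to\mathbb R^N$ such that $\mathbf f(\mathbf p)\cdot(\mathbf z-\mathbf 1)\ge-1/2$ for all $\mathbf p$ and all $\mathbf z\in\mathcal Z(\mathbf p)$.

**Lemma 1.** *Consider a finite family of bets with positive weights $\pi_{\mathbf f}$ summing to one. Assume that it contains a positive constant multiple of each $\mathbf e_i$. There is a strategy which, in every market of range $\kappa$, is never ruined and produces vectors $\mathbf z_t\in\mathcal Z(\mathbf P_t)$ such that $\mathbf z_t\ge\mathbf x_t/(\mathbf P_t\cdot\mathbf x_t)$ componentwise and, for every bet of the family,*

$$\sum_{t=1}^n\ln\big(1+\mathbf f(\mathbf P_t)\cdot(\mathbf z_t-\mathbf 1)\big)\le\ln\frac1{\pi_{\mathbf f}}\,.$$

*Proof.* Define the capital of a bet by $w_{\mathbf f,t}=\pi_{\mathbf f}\prod_{s\le t}(1+\mathbf f(\mathbf P_s)\cdot(\mathbf z_s-\mathbf 1))$. At time $t$, let

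$$\mathbf F=\sum_{\mathbf f}w_{\mathbf f,t-1}\mathbf f\,,\qquad\mathbf G(\mathbf p)=\mathbf F(\mathbf p)-(\mathbf F(\mathbf p)\cdot\mathbf 1)\,\mathbf p\,.$$

The components of $\mathbf p+\mathbf G(\mathbf p)$ sum to one. Normalizing the positive part of this vector therefore defines a continuous map from $\mathcal X$ to itself. Let $\mathbf P_t$ be a fixed point, which exists by Brouwer's theorem, and let $\boldsymbol\mu$ be the negative part of $\mathbf P_t+\mathbf G(\mathbf P_t)$. Then

$$\mathbf G(\mathbf P_t)=(\boldsymbol\mu\cdot\mathbf 1)\mathbf P_t-\boldsymbol\mu\,,$$

and $\mu_i>0$ only if $P_{i,t}=0$.

Ruin is impossible if $\kappa<\infty$. If $\kappa=\infty$ and $p_i=0$, then every bet has $f_i(\mathbf p)\ge0$, since $z_i$ may be arbitrarily large. By the assumption on the family, $G_i(\mathbf p)>0$, so $\mathbf p$ is not a fixed point. Thus $\mathbf P_t\cdot\mathbf x_t>0$ in both cases.

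Let $z_{i,t}=x_{i,t}/(\mathbf P_t\cdot\mathbf x_t)$ if $P_{i,t}>0$. If $P_{i,t}=0$, let $z_{i,t}$ be the maximum of this ratio and $1$. Then $\mathbf z_t\in\mathcal Z(\mathbf P_t)$ and

$$\mathbf F(\mathbf P_t)\cdot(\mathbf z_t-\mathbf 1)=\mathbf G(\mathbf P_t)\cdot\mathbf z_t=\sum_i\mu_i(1-z_{i,t})\le0\,.$$

The total capital never increases, and so $w_{\mathbf f,n}\le1$. $\square$

### 3.2. Covering the departures near a face

For $\gamma,\delta\in(0,1]$, put

$$H(\gamma,\delta)=\gamma\,\delta^{-d/\beta}+\delta^{-(d-1)/\beta}\,.$$

The next lemma applies the argument of Kolmogorov and Tikhomirov (1959) to a slab.

**Lemma 2.** *For each $i$, the unit ball of $\|\cdot\|_\beta$ has a subset of at most $e^{CH(\gamma,\delta)}$ functions that is a $\delta$-net for the supremum norm on $\{\mathbf p\in\mathcal X:p_i\le2\gamma\}$.*

*Proof.* Let $h=c\,\delta^{1/\beta}$ and take a maximal $h$-separated subset of the slab. It has at most $Ch^{-d}(\gamma+h)$ points. As the slab is connected, they may be ordered so that each point after the first is within $2h$ of an earlier one.

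At each point, record the integers $\lfloor\partial^\alpha f/h^{\beta-|\alpha|}\rfloor$ for $|\alpha|<\beta$. By Taylor's formula, two functions with the same records differ by at most $Ch^\beta\le\delta$ on the slab, if $c$ is small. By the same formula, the record at one point leaves at most $C$ possible records at any point within $2h$. The first point has at most $h^{-C}$ possible records, and $\ln(1/h)\le h^{-(d-1)}$. It remains to keep one function for each list of records that occurs. $\square$

### 3.3. The chained buy-and-hold strategy

Where a stock has weight about $\gamma$, we approximate the departure within $\sqrt{\varepsilon\gamma}$, where $\varepsilon$ is the target regret per period. This is the Hellinger accuracy familiar from Wong and Shen (1995). Finer details are handled by separate bets, as in the chaining algorithms of Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015).

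Let $\varepsilon$ be the power of $2$ with $\rho/n\le\varepsilon<2\rho/n$. For large $n$ we have $1/n\le\varepsilon\le1/4$. Let $\gamma_0$ be the largest power of $2$ not exceeding $\max\{\varepsilon,1/\kappa\}$, and let $\gamma$ range over the powers of $2$ in $[\gamma_0,1]$. Take a continuous partition of unity $(\chi_\gamma)$ on $[0,1]$ such that $\chi_\gamma(s)=0$ for $s>2\gamma$ and, unless $\gamma=\gamma_0$, also for $s<\gamma/2$.

Let $\delta_\gamma$ be the largest power of $2$ not exceeding $\sqrt{\varepsilon\gamma}$. Let $J$ be the set of pairs $(\gamma,\delta)$ in which $\delta$ is a power of $2$ in $[\varepsilon,\delta_\gamma]$. Then $|J|\le C\ln^2(1/\varepsilon)$.

Given $\varphi\in\Phi_\beta$, write $\mathbf g=\varphi-\mathrm{id}$. Let $g_i^{\gamma,\delta}$ be the approximation of $g_i$ on $\{p_i\le2\gamma\}$ provided by Lemma 2. Define the coarse part and the increments by

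$$a_i(\mathbf p)=\varepsilon+\sum_\gamma\chi_\gamma(p_i)\,g_i^{\gamma,\delta_\gamma}(\mathbf p)\,,$$

$$b_i^{\gamma,\delta}(\mathbf p)=\chi_\gamma(p_i)\big(g_i^{\gamma,\delta}(\mathbf p)-g_i^{\gamma,2\delta}(\mathbf p)\big),\qquad(\gamma,\delta)\in J,\quad\delta<\delta_\gamma\,.$$

Let $b_i$ be the sum of the increments. Then

$$g_i\le a_i+b_i\le g_i+2\varepsilon\,,\qquad|b_i^{\gamma,\delta}(\mathbf p)|\le3\delta\,\chi_\gamma(p_i)\,.\tag{2}$$

Increments exist only for $\gamma>\varepsilon$. If such a $\gamma$ has $\chi_\gamma(p_i)>0$, then every $\mathbf z\in\mathcal Z(\mathbf p)$ satisfies $z_i\le2/\gamma$. Indeed, either $p_i\ge\gamma/2$ or $\gamma=\gamma_0\le1/\kappa$. Writing $y_i=(z_i+1)\mathbb I_{\{z_i\le2/\varepsilon\}}$, we then have

$$|z_i-1|\le2/\gamma\,,\qquad(z_i-1)^2\le2y_i/\gamma\,.\tag{3}$$

Since $|b_i|\le3\sum_{\gamma>\varepsilon}\delta_\gamma\chi_\gamma(p_i)$ and $\delta_\gamma^2\le\varepsilon\gamma\le\gamma^2$, it follows that

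$$|b_i(\mathbf p)(z_i-1)|\le6\,,\qquad b_i(\mathbf p)^2(z_i-1)^2\le18\,\varepsilon y_i\,.\tag{4}$$

Put $A=\mathbf a(\mathbf p)\cdot(\mathbf z-\mathbf 1)$ and $B=\mathbf b(\mathbf p)\cdot(\mathbf z-\mathbf 1)+2N\varepsilon$. From (2), $\mathbf z\ge0$, and $\mathbf g\cdot\mathbf 1=0$, we obtain

$$0\le\varphi(\mathbf p)\cdot\mathbf z=1+\mathbf g(\mathbf p)\cdot\mathbf z\le1+A+B\,.\tag{5}$$

By (4), $|B|\le7N$, and hence $A\ge-8N$.

Let $\theta=1/(16N)$. The *chained buy-and-hold strategy*, or CBH, is the strategy of Lemma 1 for the following bets, where $\varphi$ ranges over $\Phi_\beta$:

1. the constant maps $(\varepsilon/4)\mathbf e_i$;
2. the maps $(\theta/2)\mathbf a$;
3. the maps $\lambda_{\gamma,\delta}\,b_i^{\gamma,\delta}\mathbf e_i$, where $\lambda_{\gamma,\delta}=\delta^{-1}\min\big\{\gamma/12,\ \sqrt{\gamma H(\gamma,\delta)/n}\big\}$.

These are finitely many maps, and they are bets by (2), (3), and the bound on $A$. Each of the three kinds receives weight $1/3$. For the first two kinds it is spread uniformly. For the third it is divided equally among the triples $(i,\gamma,\delta)$, and then uniformly within each triple.

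**Theorem 2.** *In every market of range $\kappa$, the CBH strategy satisfies*

$$\sup_{\varphi\in\Phi_\beta}R_n(\varphi)\le C\rho\ln^2n\,.$$

*If $\kappa=\infty$ and $\beta>1$, the factor $\ln^2n$ may be dropped.*

*Proof.* The first kind of bets controls the size of the returns. We have

$$\ln\Big(1+\frac\varepsilon4(z-1)\Big)\ge\ln\Big(1-\frac\varepsilon4\Big)+\ln\Big(1+\frac{\varepsilon z}4\Big)\ge-\frac\varepsilon2+\frac{\varepsilon z}8\,\mathbb I_{\{z\le2/\varepsilon\}}\,.$$

Lemma 1 and $n\varepsilon\ge1$ therefore give

$$\sum_{t=1}^ny_{i,t}\le Cn\,.\tag{6}$$

A bet of the third kind has $\ln(1/\pi_{\mathbf f})\le CH$, where $H=H(\gamma,\delta)$. Here we use Lemma 2 and the inequality $H\ge\varepsilon^{-(d-1)/(2\beta)}$, which absorbs $\ln(3N|J|)$. Combine Lemma 1 with (2), (3), (6), and the inequality $\ln(1+v)\ge v-v^2$, valid for $v\ge-1/2$. This gives

$$\sum_{t=1}^nb_i^{\gamma,\delta}(\mathbf P_t)(z_{i,t}-1)\le C\Big(\frac H{\lambda_{\gamma,\delta}}+\frac{\lambda_{\gamma,\delta}\,\delta^2n}\gamma\Big)\le C\Big(\frac{\delta H}\gamma+\delta\sqrt{\frac{nH}\gamma}\Big).\tag{7}$$

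To separate the coarse part from the increments, note that $(1+\theta A+\theta B)(1-\theta B)\le(1+\theta A/2)^2$ and $\theta|B|\le1/2$. By concavity,

$$\ln(1+A+B)\le\frac1\theta\ln(1+\theta A+\theta B)\le\frac2\theta\ln\Big(1+\frac{\theta A}2\Big)+B+\theta B^2\,.$$

Since $R_n(\varphi)\le\sum_t\ln(\varphi(\mathbf P_t)\cdot\mathbf z_t)$, by (5) it suffices to sum the right-hand side over $t$. The first term contributes at most $C\sum_\gamma H(\gamma,\delta_\gamma)$, by Lemma 1. The second contributes $2Nn\varepsilon$ plus the sums in (7). The third contributes at most $Cn\varepsilon$, by (4) and (6).

These bounds are all expressed by the ratio

$$r(\gamma,\delta)=\frac{\delta^2H(\gamma,\delta)}{\gamma n\varepsilon^2}=r_1+r_2\,,\qquad r_1=\frac{\delta^{2-d/\beta}}{n\varepsilon^2}\,,\quad r_2=\frac{\delta^{2-(d-1)/\beta}}{\gamma n\varepsilon^2}\,.$$

Indeed, the right-hand side of (7) is at most $Cn\varepsilon(r+\sqrt r)$ because $\delta\ge\varepsilon$. Also, $H(\gamma,\delta_\gamma)\le4n\varepsilon\,r(\gamma,\delta_\gamma)$. Thus

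$$R_n(\varphi)\le Cn\varepsilon\Big(1+\sum_J\big(r+\sqrt r\big)\Big).\tag{8}$$

Both $r_1$ and $r_2$ are monotone in $\delta$, and $\varepsilon\le\delta\le\sqrt{\varepsilon\gamma}\le\sqrt\varepsilon$. Hence

$$r_1\le\max\Big\{\frac{\varepsilon^{-d/\beta}}n,\ \frac{\varepsilon^{-d/(2\beta)}}{n\varepsilon}\Big\},\qquad r_2\le\max\Big\{\frac{\varepsilon^{-(d-1)/\beta}}{\gamma n},\ \frac{(\varepsilon\gamma)^{-(d-1)/(2\beta)}}{n\varepsilon}\Big\}.$$

The first maximum is at most $1$, because $n\varepsilon\ge\rho_d(n,1)$. For the second, note that $\gamma\ge1/(2\kappa_n)$. This is clear if $\kappa_n=\kappa$, and otherwise $\varepsilon\ge1/\kappa_n$. The inequality $n\varepsilon\ge\rho_{d-1}(n,\kappa_n)$ then gives $r_2\le C$. With (8), this proves the first claim.

Now let $\kappa=\infty$ and $\beta>1$, so that $n$ is of order $\varepsilon^{-1-(d-1)/\beta}$. It suffices to show that the sums of $\sqrt{r_1}$ and $\sqrt{r_2}$ over $J$ are bounded. We have

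$$r_2\le C\,\frac{\delta^2}{\varepsilon\gamma}\Big(\frac\varepsilon\delta\Big)^{(d-1)/\beta}.$$

Summing $\sqrt{r_2}$ first over $\gamma\ge\delta^2/\varepsilon$ and then over $\delta\ge\varepsilon$ gives two bounded geometric series.

If $d\ge3$, then $r_1\le C\max\{\varepsilon^{1-1/\beta},\varepsilon^{(d-2)/(2\beta)}\}$. This is a positive power of $\varepsilon$, which absorbs $|J|$. If $d=2$, then $r_1\le C(\delta^2/\varepsilon)^{1-1/\beta}$. We sum first over $\delta\le\sqrt{\varepsilon\gamma}$ and then over $\gamma\le1$, and both series are again geometric. $\square$

*Remark.* CBH maintains a capital for every element of large nets. We make no claim of computational efficiency.

## 4. A moving fixed point

A departure gains nothing against an investor who sits at one of its fixed points. We therefore need a random departure whose fixed points, as seen by the investor, keep moving. The next lemma provides a martingale of smooth maps with this property. Its approximate fixed points visit of the order of $K^k$ cells of side $1/K$ in dimension $k$, which is the largest possible order.

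Hiding a fixed point at the end of a long tube goes back to Hirsch, Papadimitriou, and Vavasis (1989). One hidden map would not suffice here, since an approximate fixed point can be located with $O(K^{k-1})$ evaluations (Chen and Deng, 2008). The chain of cosines used below imitates Nesterov's Chebyshev–Rosenbrock function, see Gürbüzbalaban and Overton (2012).

**Lemma 3.** *Let $k,K\ge2$ be integers, let $M=K^k-2$, and let $\mathcal S$ be the probability simplex of $\mathbb R^{k+1}$. There exist a random smooth map $\mathbf q:\mathcal S\to\mathcal S$, a filtration $(\mathcal G_j)$, and nonrandom sets $Z_1,\dots,Z_M\subset\{\mathbf p\in\mathcal S:p_1\le1/2\}$ such that:*

*(a) the derivatives of $\mathbf q$ of order $r$ are bounded by $C_rK^r$;*

*(b) a set of diameter at most $1/K$ meets at most $C$ of the $Z_j$;*

*(c) if $\mathbf p\notin Z_j$, then $\|\mathbb E[\mathbf q(\mathbf p)\mid\mathcal G_j]-\mathbf p\|_\infty\ge c_0$.*

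*The constants $C_r$, $C$, and $c_0\in(0,1/2)$ do not depend on $K$.*

*Proof.* Let $a=1/(5k)$ and use the coordinates $y_i=K(p_i-2a)/a$, for $1\le i\le k$. All bounds on derivatives with respect to $\mathbf y$ below are uniform in $K$.

*A long tube.* Let $b$ be a smooth nonincreasing function with bounded derivatives, equal to $2$ on $(-\infty,-1]$, to $0$ on $[0,K]$, and to $-2$ on $[K+1,\infty)$. For $2\le i\le k$, define

$$F_i(\mathbf y)=b(y_i)+\cos(\pi y_{i-1})\,.$$

Then

$$F_i\ge1\ \text{ if }y_i\le-1\,,\qquad F_i\le-1\ \text{ if }y_i\ge K+1\,.\tag{9}$$

Let $T=\{\mathbf y\in\mathbb R^k:\max_i|F_i|<1\}$ and $T_s=\{\mathbf y:\max_i|F_i|\le s\}$.

In $T$, we have $y_i>K$ whenever $y_{i-1}$ is an even integer, and $y_i<0$ whenever it is an odd integer. Along a path in $T$, each crossing of $[0,K]$ by $y_{i-1}$ therefore contains $K$ crossings by $y_i$. Hence a path in $T$ from $\{y_1\le0\}$ to $\{y_1\ge K\}$ has length at least $K^k$.

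*A coordinate along the tube.* For $\mathbf y\in T$, consider the infimum of the lengths of the paths in $T$ from $\{y_1\le0\}$ to $\mathbf y$. Let $\tau_0(\mathbf y)$ be the minimum of this number and $K^k$. Put $\tau_0=0$ outside $T$.

The $F_i$ are Lipschitz, so there is a constant $r_0\in(0,1)$ such that $T$ contains the ball of radius $2r_0$ around each point of $T_{3/4}$. On such a ball, $\tau_0$ is $1$-Lipschitz. Let $\tau$ be the convolution of $\tau_0$ with a smooth probability density supported in the ball of radius $r_0$. Then $0\le\tau\le K^k$, and $\tau$ is $1$-Lipschitz on the ball of radius $r_0$ around each point of $T_{3/4}$. On $T_{3/4}$, its derivatives of every positive order are bounded, and

$$\tau=0\ \text{ if }y_1\le-1\,,\qquad\tau=K^k\ \text{ if }y_1\ge K+1\,.\tag{10}$$

Define

$$Z_j=\{\mathbf p\in\mathcal S:\ \mathbf y\in T_{1/4},\ j\le\tau(\mathbf y)\le j+1\}\,.$$

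By (10), points of $Z_j$ have $y_1<K+1$, and so $p_1\le7a/2\le1/2$. A set of diameter at most $r_0$ in the coordinates $\mathbf y$ meets at most three of the $Z_j$. Subdividing gives (b).

*A thin random tube inside the long one.* Let $U_0,\dots,U_{K^k}$ be independent and uniform on $[-1/8,1/8]$, and let $\mathcal G_j=\sigma(U_0,\dots,U_j)$. Take a smooth $\zeta\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Put $\ell(s)=\sum_jU_j\zeta(s-j)$ for $0\le s\le K^k$.

Then $|\ell|\le1/8$. The variable $\ell(s)$ is $\mathcal G_j$-measurable if $s\le j$, and independent of $\mathcal G_j$ if $s\ge j+1$. Its density is at most $8$, since one of the coefficients $\zeta(s-j)$ is at least $1/2$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\omega=\prod_{i\ge2}\chi(4F_i)$ and $w=1/128$, and define

$$v_i=F_i\quad(i\ge3)\,,\qquad v_2=F_2-\omega\,\ell(\tau)\,,\qquad v_1=\omega\,\big(2\chi(v_2/w)-1\big)\,.$$

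We have $|v_i|\le4$. As $\omega$ vanishes outside $T_{1/2}$, the $v_i$ have bounded derivatives of every order.

Finally, let $\sigma:\mathbb R\to[a,4a]$ be smooth, with $0\le\sigma'\le1$ and $\sigma(s)=s$ on $[3a/2,7a/2]$. Set

$$q_i(\mathbf p)=\sigma(p_i)+\frac a4\,v_i(\mathbf y)\quad(i\le k)\,,\qquad q_{k+1}=1-\sum_{i\le k}q_i\,.$$

Since $0\le q_i\le1/k$ for $i\le k$, this map takes its values in $\mathcal S$. It satisfies (a).

*Proof of (c).* Fix $\mathbf p\notin Z_j$ and write $\bar v_i=\mathbb E[v_i(\mathbf y)\mid\mathcal G_j]$. The difference $\sigma(p_i)-p_i$ is nonnegative if $y_i\le K+1$ and nonpositive if $y_i\ge-1$. So (c) holds with $c_0=aw/4$ as soon as some $i$ satisfies

$$\big(\bar v_i\ge w\ \text{ and }\ y_i\le K+1\big)\quad\text{or}\quad\big(\bar v_i\le-w\ \text{ and }\ y_i\ge-1\big)\,.$$

There are three cases.

- If $\mathbf y\notin T_{1/4}$, take $i$ with $|F_i|>1/4$. As $|v_i-F_i|\le1/8$, the condition follows from (9).
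- If $\mathbf y\in T_{1/4}$ and $\tau<j$, then $\bar v_i=v_i$ for all $i$. By (9) and (10), $-1<y_2<K+1$ and $y_1<K+1$. Either $|v_2|\ge w$ and we take $i=2$, or $v_1=1$ and we take $i=1$.
- If $\mathbf y\in T_{1/4}$ and $\tau>j+1$, then $y_1>-1$ by (10). Moreover, $\mathbb P[\,|v_2|<2w\mid\mathcal G_j]\le32w=1/4$. Thus $\bar v_1\le-1/2$, and we take $i=1$. $\square$

## 5. Lower bounds

### 5.1. Deterministic strategies

The market below leads the investor through $Z_1,Z_2,\dots$ and offers him fair lotteries in each of these sets. If he does not follow, he regrets not having moved towards $\mathbf q$. If he follows, he regrets not having bought more tickets wherever they happened to win.

**Theorem 3.** *For all $N\ge3$, $\beta>0$, and $\kappa\in[2,\infty]$, we have $V_n(\beta,\kappa)\ge c\rho$.*

*Proof.* We show that $V_n(\beta,\kappa)\ge c\rho_k(n,u)$ in two cases, applying Lemma 3 in dimension $k$.

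- *Interior case:* $k=d$ and $u=1$. Put $\bar{\mathbf p}=\mathbf p$ and $\mathbf Q(\mathbf p)=\mathbf q(\mathbf p)$.
- *Boundary case:* $k=d-1\ge2$ and $u=\kappa_n$. Put $\bar{\mathbf p}=(p_1+p_2,p_3,\dots,p_N)$ and $\mathbf Q(\mathbf p)=(0,\mathbf q(\bar{\mathbf p}))$.

This suffices, because for $d=2$ we have $\rho_1(n,\kappa_n)\le2n^{1/(1+\beta)}\le2\rho_2(n,1)$.

*The market.* Fix a strategy and an integer $K\ge2$. Let $m=\lceil\max\{u,2n/K^k\}\rceil$, so that $mM\ge n$. Let $\xi_1,\xi_2,\dots$ be independent of each other and of the variables of Lemma 3. Each equals $u/8$ with probability $1/(u+1)$ and $-1/8$ otherwise. Their mean is $0$ and their variance is $u/64$.

The market starts in stage $j=1$ and passes to the next stage after every $m$ lottery days. In stage $j$, with $\mathbf p=\mathbf P_t$, day $t$ is of one of three types.

1. *Steering day:* $\bar{\mathbf p}\notin Z_j$. By (c), there are $\mathcal G_j$-measurable $i$ and $s\in\{-1,1\}$ with $s\,\mathbb E[q_i(\bar{\mathbf p})-\bar p_i\mid\mathcal G_j]\ge c_0$. The market vector is $\mathbf 1+\frac s4(\mathbf e_i-\bar p_i\mathbf 1)\in\mathbb R^{k+1}$. In the boundary case, its first component is used for both stocks $1$ and $2$.
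2. *Selling day:* $\bar{\mathbf p}\in Z_j$ and $p_1>1/(2u)$. This occurs only in the boundary case. The market vector is $\mathbf 1-\frac14(\mathbf e_1-p_1\mathbf 1)$.
3. *Lottery day:* $\bar{\mathbf p}\in Z_j$ and $p_1\le1/(2u)$. Then $x_{1,t}=1+\xi_t$, and $x_{i,t}=1-\xi_tp_1/(1-p_1)$ for $i\ge2$.

On every day, $\mathbf P_t\cdot\mathbf x_t=1$. The ratio of two components of $\mathbf x_t$ is at most $\max\{5/3,(8+u)/7\}\le\kappa$. Only finitely many market sequences can occur.

*The departure.* Let $(\psi_\nu)$ be a smooth partition of unity on $\mathcal S$, with supports of diameter at most $1/K$ and derivatives of order $r$ bounded by $C_rK^r$. We take each point to lie in at most $C$ supports, so that $\sum_\nu\psi_\nu^2\ge c$. With sums running over the lottery days, define

$$S_\nu=\sum_t\psi_\nu(\bar{\mathbf P}_t)\,\xi_t\,,\qquad W_\nu=\sum_t\psi_\nu(\bar{\mathbf P}_t)^2\,.$$

Let $\Psi$ be the sum of the $\psi_\nu$ with $S_\nu>0$, and let $\eta=c_0/2$. Consider $\varphi=\mathrm{id}+\lambda\mathbf g$, where

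$$\mathbf g(\mathbf p)=\big(\mathbf Q(\mathbf p)-\mathbf p\big)+u\,p_1(\mathbf e_2-\mathbf e_1)+\eta\,\Psi(\bar{\mathbf p})(\mathbf e_1-\mathbf p)\,.\tag{11}$$

The second term is omitted in the interior case.

Assume $\lambda\le\min\{K^{-\beta},1/(3u)\}$. Then $\varphi(\mathbf p)$ is a convex combination of the portfolios $\mathbf p$, $\mathbf Q(\mathbf p)$, $\mathbf p+p_1(\mathbf e_2-\mathbf e_1)$, and $\mathbf e_1$. Also, $\|\varphi-\mathrm{id}\|_\beta\le C$. By (1), it suffices to bound from below the expectation of

$$R_n(\varphi)=\sum_{t=1}^n\ln(1+\lambda X_t)\,,\qquad X_t=\mathbf g(\mathbf P_t)\cdot\mathbf x_t\,.$$

*Steering and selling days.* On a steering day $|X_t|\le1/2$. The first term of (11) contributes $\frac s4(q_i(\bar{\mathbf p})-\bar p_i)$ to $X_t$, the second contributes $0$, and the third at least $-\eta/4$. The play until the end of stage $j$ is determined by $\mathcal G_j$ and the sequence $(\xi_t)$. Conditionally on these, the first contribution has mean at least $c_0/4$. So each steering day adds at least $\lambda c_0/8-\lambda^2$ to the expected regret.

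On a selling day, the three contributions are at least $0$, $1/8$, and $-\eta/4$. Hence $X_t\ge1/16$ and $\ln(1+\lambda X_t)\ge\lambda/32$.

*Lottery days.* Each term of (11) contributes at most $|\xi_t|$ in absolute value, so $\ln(1+\lambda X_t)\ge\lambda X_t-9\lambda^2\xi_t^2$. The first two contributions have mean zero given $\mathbf q$ and the past. Summed over the lottery days, the third equals $\eta\sum_\nu(S_\nu)_+$.

By (b), $W_\nu\le Cm$. Moreover, $\mathbb ES_\nu=0$ and $\mathbb ES_\nu^2=(u/64)\,\mathbb EW_\nu$. Rosenthal's inequality for martingale differences $D_t$ (Burkholder, 1973) states that

$$\mathbb E\Big(\sum_tD_t\Big)^4\le C\,\mathbb E\Big(\sum_t\mathbb E[D_t^2\mid\text{past}]\Big)^2+C\sum_t\mathbb ED_t^4\,.$$

It gives $\mathbb ES_\nu^4\le C(u^2m+u^3)\,\mathbb EW_\nu\le Cu^2m\,\mathbb EW_\nu$. By Hölder's inequality, whenever $\mathbb EW_\nu>0$,

$$2\,\mathbb E(S_\nu)_+=\mathbb E|S_\nu|\ge\frac{(\mathbb ES_\nu^2)^{3/2}}{(\mathbb ES_\nu^4)^{1/2}}\ge c\sqrt{u/m}\ \mathbb EW_\nu\,.$$

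Finally, $\sum_\nu W_\nu$ is at least $c$ times the number of lottery days.

*Conclusion.* Since $u\le m$, the three types of days together give

$$\mathbb ER_n(\varphi)\ge c\,\lambda n\sqrt{u/m}-C\lambda^2un\,.$$

Take for $\lambda$ a small constant times $\min\{K^{-\beta},(um)^{-1/2}\}$. Some realization of the market attains at least the expectation, and so

$$V_n(\beta,\kappa)\ge c\,n\min\Big\{K^{-\beta}\sqrt{u/m},\ \frac1m\Big\}.\tag{12}$$

Put $K_1=(nu)^{1/(k+2\beta)}$ and $K_2=(n/u)^{1/k}$. In both cases $u\le n^{\beta/(k+\beta)}$, which implies $K_1\le K_2$ and $u\le K_2^\beta$.

For $K=\lceil K_1\rceil$, the number $m$ is of order $n/K_1^k$ and $um$ is of order $K_1^{2\beta}$. Then (12) gives $cK_1^k$. For $K=\lceil K_2\rceil$, the number $m$ is of order $u$, and (12) gives $cnK_2^{-\beta}$. Up to constants, these are the two terms of $\rho_k(n,u)$. $\square$

### 5.2. Randomized strategies

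The market of Theorem 3 reacts to $\mathbf P_t$, so an investor might hope to escape it by randomizing. We now let $\mathbf P_t$ depend measurably on an auxiliary random variable that the market does not observe.

For sufficiently smooth departures, the rate is unchanged. This holds even if the departure must be chosen without seeing the randomization. The proof combines the rare outcomes of Bilodeau, Foster, and Roy (2020) with the threat of stopping the market early, which Qiao and Valiant (2021) used for calibration.

**Theorem 4.** *Let $N\ge3$ and $\beta\ge2N$. For every randomized strategy there are a market sequence and a departure $\varphi\in\Phi_\beta$ such that*

$$\mathbb ER_n(\varphi)\ge c\,n^{\frac{N-2}{N-2+\beta}}\,.$$

*Proof.* Consider the portfolios with $p_1=0$ and $p_i\ge1/N$ for all $i\ge2$. For a suitable constant $c_2$ and all small $h$, this set contains $M=\lfloor c_2h^{-(N-2)}\rfloor$ points $\mathbf b_1,\dots,\mathbf b_M$ at mutual Euclidean distances at least $4h$.

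Let $\varepsilon=c_1h^\beta$, where $c_1\le1$ is a small constant to be chosen at the end. Until then, $c$ and $C$ do not depend on $c_1$. Let $m=\lfloor1/(8\varepsilon)\rfloor$, and determine $h$ by $8n\varepsilon=c_2h^{-(N-2)}$. For large $n$ we have $n/2\le mM\le n$. For fixed $c_1$, the product $n\varepsilon$ is of order $n^{(N-2)/(N-2+\beta)}$.

Draw $a_1,\dots,a_M$ independently and uniformly from $\{\varepsilon,2\varepsilon\}$. The market consists of $M$ blocks of $m$ days, followed by days with $\mathbf x_t=\mathbf 1$. In block $j$ we take $\mathbf x_t=\mathbf e_{Y_t}$, where the $Y_t$ are drawn independently from $a_j\mathbf e_1+(1-a_j)\mathbf b_j$.

All departures below satisfy $\varphi(\mathbf p)\ge\mathbf p/2$, so their expected regrets are well defined. They also satisfy $\|\varphi-\mathrm{id}\|_\beta\le C$. We may assume that all components of $\mathbf P_t$ are almost surely positive for $t\le mM$, since otherwise the investor is ruined with positive probability.

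*The investor follows the blocks.* Let $\lambda=\sqrt\varepsilon$ and $\eta=1/(8N^2)$. Take a smooth $\omega:\mathcal X\to[0,1]$ that equals $1$ if $\min_{i\ge2}p_i\ge2\eta$ and $0$ if $\min_{i\ge2}p_i\le\eta$. For large $n$, the maps

$$\varphi_0(\mathbf p)=\mathbf p+\lambda(1-\omega(\mathbf p))(\mathbf b_1-\mathbf p)\,,\qquad\varphi_j^\pm(\mathbf p)=\mathbf p\pm\lambda\,\omega(\mathbf p)(\mathbf b_j-\mathbf p)$$

are departures. Suppose that one of them has $\mathbb ER_t>n\varepsilon$ for some $t\le mM$. Replacing all later market vectors by $\mathbf 1$ and using (1) then proves the theorem. So assume that $\mathbb ER_t\le n\varepsilon$ for all of them and all such $t$.

Let $r_t=\min\{b_{1,Y_t}/P_{Y_t,t},\,4N\}$. The regret with respect to $\varphi_0$ on day $t$ is at least $\lambda(1-\omega(\mathbf P_t))(r_t-1)-C\lambda^2$. If $\omega(\mathbf P_t)<1$, some stock $i\ge2$ has weight below $2\eta$. It wins with probability at least $1/(2N)$, and then $r_t=4N$. So $r_t$ has conditional mean at least $2$, and

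$$\mathbb E\sum_{t\le mM}\big(1-\omega(\mathbf P_t)\big)\le Cn\sqrt\varepsilon\,.\tag{13}$$

Next fix $j$ and let $D_t=\omega(\mathbf P_t)(b_{j,Y_t}/P_{Y_t,t}-1)$, so that $|D_t|\le1/\eta$. The regret with respect to $\varphi_j^\pm$ on day $t$ is at least $\pm\lambda D_t-C\lambda^2$. Hence $|\mathbb E\sum_{s\le t}D_s|\le Cn\sqrt\varepsilon$ for all $t\le mM$. By subtraction, the expected sum over block $j$ is also at most $Cn\sqrt\varepsilon$.

On the other hand,

$$\sum_i\frac{b_{j,i}^2}{p_i}=1+\sum_i\frac{(b_{j,i}-p_i)^2}{p_i}\ge1+\|\mathbf p-\mathbf b_j\|^2\,.$$

So in block $j$ the conditional mean of $D_t$ is at least $\frac12\omega(\mathbf P_t)\|\mathbf P_t-\mathbf b_j\|^2-2\varepsilon$.

Call a day of block $j$ *stray* if $\|\mathbf P_t-\mathbf b_j\|>h$. By the last two estimates and (13), the expected number of stray days in each block is at most

$$\frac{Cn\sqrt\varepsilon}{h^2}\le Cm\,h^{-N}\sqrt\varepsilon\le C\sqrt{c_1}\,m\,.\tag{14}$$

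The last step uses $\beta\ge2N$.

*Following is costly.* With $\chi$ as in the proof of Lemma 3, let

$$\alpha(\mathbf p)=\varepsilon+\sum_j(a_j-\varepsilon)\,\chi\big(\|\mathbf p-\mathbf b_j\|/h\big)\,.$$

This function takes values in $[\varepsilon,2\varepsilon]$, equals $a_j$ within distance $h$ of $\mathbf b_j$, and satisfies $\|\alpha\|_\beta\le C$. Consider the departure

$$\varphi(\mathbf p)=\mathbf p+\tfrac12\big(\alpha(\mathbf p)-p_1\big)(\mathbf e_1-\mathbf p)\,.$$

We have $\varphi_1(\mathbf p)\ge p_1/2$, and $\varphi_i(\mathbf p)\ge(1-\varepsilon)p_i$ for $i\ge2$. So the conditional expected regret of any day is at least $-4\varepsilon$.

On a day of block $j$ that is not stray, $\varphi(\mathbf p)=(1-\theta)\mathbf p+\theta\mathbf p'$ with $\theta=(1-p_1)/2\ge1/4$. Here $\mathbf p'$ gives weight $a_j$ to stock $1$ and keeps the proportions among the other stocks. By concavity, the conditional expected regret is at least

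$$\frac14\Big(a_j\ln\frac{a_j}{p_1}+(1-a_j)\ln\frac{1-a_j}{1-p_1}\Big)\ge\frac14\big(\sqrt{a_j}-\sqrt{p_1}\big)^2\,.$$

On every day of block $j$, it is therefore at least

$$\tfrac14\min\Big\{\big(\sqrt{a_j}-\sqrt{P_{1,t}}\big)^2,\ \varepsilon\Big\}-5\varepsilon\,\mathbb I_{\{t\text{ is stray}\}}\,.\tag{15}$$

The laws of $\mathbf P_t$ given $a_j=\varepsilon$ and given $a_j=2\varepsilon$ are at total variation distance at most $m\varepsilon\le1/8$. Any real number is at distance at least $\sqrt\varepsilon/5$ from one of $\sqrt\varepsilon$ and $\sqrt{2\varepsilon}$. So the first term of (15) has expectation at least $c\varepsilon$. With (14), this gives

$$\mathbb ER_n(\varphi)\ge mM\varepsilon\,\big(c-C\sqrt{c_1}\big)\,,$$

which is of order $n\varepsilon$ once $c_1$ is small. The market and $\varphi$ are independent of the investor's randomization. Hence one of their realizations attains this bound, and (1) concludes the proof. $\square$

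*Remark.* Before it stops, this market is a sequence of horse races. Theorems 2 and 4 therefore also apply to probability forecasting with $N\ge3$ outcomes under the logarithmic loss. For $\beta\ge2N$, the best bound on the regret against $\beta$-smooth recalibrations that holds at all times up to $n$ is of order $n^{(N-2)/(N-2+\beta)}$, with or without randomization.

*Remark.* We have not determined the rate of randomized strategies for $\beta<2N$ or in markets of bounded range. The case of two stocks also remains open, since Lemma 3 needs two dimensions.
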